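# A Dichotomy for the Variational Inequalities of Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational inequality view of generative adversarial networks (GANs) is meant to cover objectives that are not zero-sum, above all the non-saturating one. We determine when these variational inequalities can be solved. Already for a mixture of fixed generators playing against logistic regression, the minimax GAN is a convex-concave problem while the non-saturating GAN is PPAD-complete. At constant accuracy, the number of gradient evaluations needed with $N$ parameters rises from $O(\log N)$ to $N^{1-o(1)}$. Every non-zero-sum choice of smooth losses behaves in the same way. When the generator can represent the data, the comparison reverses. We characterize the objectives for which the true equilibrium solves the Minty variational inequality: the non-saturating objective is one of them and, for linear generators, the minimax objective is not. As a consequence, *averaging* keeps its monotone rates on the non-saturating GAN, and *extrapolation* converges however the hidden layers of the discriminator are trained. Under misspecification, averaging reaches an accuracy that no dimension-efficient method improves by more than a constant factor.

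## 1 Introduction

GANs (Goodfellow et al., 2014) are usually analyzed as zero-sum games and are often trained as something else. The *non-saturating* objective gives the generator its own cost, and the gradient penalty of Gulrajani et al. (2017) is charged to one player only. The first change is commonly regarded as a way to strengthen the gradients without moving the equilibrium.

Gidel et al. (2019) observed that all these games are variational inequality problems (VIPs), and proposed to solve them by averaging and extrapolation. Their guarantees need a monotone operator. They note that convex costs imply monotonicity in zero-sum games but not in general, and they discuss the Minty variational inequality as a weaker condition. Two questions remain for the objectives that motivated their framework. Can the VIP of a non-saturating GAN be solved efficiently, even when both costs are convex? If not, why do averaging and extrapolation work on it?

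**Contributions.** We answer the first question negatively, through a dichotomy. For mixture or linear generators and a linear logit, the VIP of a GAN objective is solvable in polynomial time if the objective is zero-sum, and is PPAD-complete otherwise. An unconditional lower bound on gradient evaluations accompanies this result. Hardness persists with an unconstrained discriminator, with training data drawn from the generator itself, and for WGAN-GP.

We then characterize the objectives that have a Minty solution whenever the data distribution is realizable. Every other objective admits a stable equilibrium with a wrong generator. For a logistic discriminator and a linear generator, the Minty property *requires* leaving the zero-sum setting, and the non-saturating loss provides it.

Finally, we answer the second question. The stochastic algorithms studied by Gidel et al. (2019) drive the Jensen–Shannon divergence, as seen by the discriminator, to zero at their monotone rates. Without realizability, the remaining error is $O(B^2)$ times the misspecification, where $B$ bounds the logits. This factor is sharp.

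**Outline.** §2 sets up the games. §3 treats their complexity and §4 their Minty solutions. §5 gives the guarantees for averaging and extrapolation, and §6 discusses related work. The proofs are in §A–D.

## 2 GAN objectives and their variational inequalities

### 2.1 Objectives

Let $p$ be the data distribution, $q_\theta$ the generated distribution and $D_\varphi$ the logit of the discriminator. The two players minimize

$$\mathcal L_G(\theta,\varphi)=\mathbb E_{q_\theta}h(D_\varphi),\qquad \mathcal L_D(\theta,\varphi)=\mathbb E_{p}\,a(D_\varphi)+\mathbb E_{q_\theta}b(D_\varphi).$$

An *objective* is a triple $(a,b,h)$ of $C^2$ functions on $\mathbb R$, with $a$ and $b$ convex, such that

$$a(0)=b(0)=h(0)=0,\qquad a'(0)=h'(0)=-\tfrac12,\qquad b'(0)=\tfrac12 .$$

Up to adding constants and rescaling each cost, this says that $D=0$ is optimal when $q_\theta=p$, and that the players push the logit of a generated sample in opposite directions. The objective is *zero-sum* if $h=-b$, since the real-data term does not involve $\theta$.

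The logistic discriminator has $a(t)=\log\frac{1+e^{-t}}2$ and $b(t)=a(-t)$. It gives the *minimax* GAN for $h=-b$ and the *non-saturating* GAN for $h=a$.

### 2.2 Parametrizations

The logit is $D_\varphi(x)=\varphi^\top x$, where $x\in\mathbb R^d$ is a sample or a vector of features of it. Unless stated otherwise, $\varphi$ lies in a compact convex set $\Phi$ with $0$ in its interior. All samples are bounded. Given base generators $G_1,\dots,G_n$ of a latent variable $z$, we consider two models.

- **Mixture model.** $q_\theta=\sum_i\theta_i\,\mathrm{law}(G_i(z))$, and $\Theta$ is the simplex $\Delta_n$.
- **Linear model.** $q_\theta$ is the law of $G_\theta(z)=\sum_i\theta_iG_i(z)$, and $\Theta$ is compact and convex.

The generators in the toy GANs of Gidel et al. (2019) are linear. In both models, each non-saturating cost is convex in the parameters of its player. An instance is *realizable* if $p=q_{\theta^*}$ for some $\theta^*\in\Theta$.

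### 2.3 Stationarity and merit functions

Write $\omega=(\theta,\varphi)$, $\Omega=\Theta\times\Phi$ and $F=(\nabla_\theta\mathcal L_G,\nabla_\varphi\mathcal L_D)$. A point is *$\epsilon$-stationary* if

$$\mathrm{Gap}(\omega):=\max_{\omega'\in\Omega}F(\omega)^\top(\omega-\omega')\le\epsilon .$$

The case $\epsilon=0$ is the VIP. A point is *$\epsilon$-Nash* if neither player can lower its cost by more than $\epsilon$. A point $\omega^*$ is a *Minty solution* if

$$F(\omega)^\top(\omega-\omega^*)\ge0\qquad\forall\,\omega\in\Omega. \tag{MVI}$$

The quality of a distribution $q$ is measured by what the best discriminator gains against it:

$$J(q):=\max_{\varphi\in\Phi}\big[-\mathbb E_p\,a(D_\varphi)-\mathbb E_q\,b(D_\varphi)\big]\ge0 .$$

By concavity in $\varphi$, $J(q)=0$ if and only if $\mathbb E_qx=\mathbb E_px$. For the logistic discriminator, $J$ is twice the Jensen–Shannon divergence restricted to the discriminator class.

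## 3 Complexity of the variational inequality

### 3.1 A dichotomy

Fix an objective whose functions and first derivatives can be evaluated in polynomial time, and a rational $B>0$. A *standard instance* has finitely supported rational distributions, samples in $[-B,B]^d$, $\Theta=\Delta_n$, and the unit $\ell_1$ ball as $\Phi$. Its logits lie in $[-B,B]$. Let $N=\max(n,d)$. An *evaluation* of $F$ returns each coordinate up to a fixed inverse polynomial error.

**Theorem 1 (Dichotomy).** *Consider standard instances in either model.*

1. *If $h=-b$ on $[-B,B]$, an $\epsilon$-stationary point can be computed in time polynomial in the input size and $1/\epsilon$. In the mixture model, $O(\log N)$ evaluations of $F$ suffice for any constant $\epsilon$.*
2. *Otherwise the problem, with $1/\epsilon$ given in unary, is PPAD-complete. Moreover, there is a constant $\epsilon_0>0$ such that any randomized algorithm that accesses the instance through $F$, and finds an $\epsilon_0$-stationary point with probability $2/3$, needs $N^{1-o(1)}$ evaluations.*

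The second lower bound uses no complexity assumption. It covers extragradient, Adam and any averaging scheme.

The mechanism is that a non-zero-sum objective lets the two players weigh a sample differently depending on its logit. In the non-saturating GAN, a generated sample that looks real matters mostly to the discriminator, and one that looks fake matters mostly to the generator. Two logit levels are enough to give the players unrelated payoff matrices.

### 3.2 Robustness of the hardness

Neither the constraint on the discriminator nor its incomplete training is responsible for Theorem 1.

**Theorem 2 (Unconstrained logistic regression).** *Consider the non-saturating objective in the mixture model, with $\Phi=\mathbb R^d$. There is an absolute constant $c_0>0$ with the following property. For all rational $S\in[-1,1]^{N\times N}$ and $0<\rho\le c_0N^{-3}$, one can build in polynomial time an instance with samples in $[-4,4]^{N+1}$ in which each $\mathcal L_D(\theta,\cdot)$ has a unique minimizer, and $\|\nabla_\varphi\mathcal L_D\|_\infty\le\rho^3$ implies*

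$$\partial_{\theta_i}\mathcal L_G=\alpha+4(N+1)\rho^2\big[(S\theta)_i+O(N^3\rho)\big], \tag{1}$$

*where $\alpha$ does not depend on $i$. Making both $\|\nabla_\varphi\mathcal L_D\|_\infty$ and the generator's part of $\mathrm{Gap}$ inverse polynomially small is PPAD-hard.*

Against an optimally trained logistic regression, the generator can thus follow an approximation of any linear vector field, including a rotation. Its gradient need not be the gradient of any divergence.

Sampling noise alone is also enough to create hard instances.

**Proposition 1 (Data drawn from the model).** *In case 2 of Theorem 1, take a bimatrix game with costs in $[0,1]$, a sample size $m$ and a small $\delta>0$. One can build in polynomial time a generator with the following property. If $p$ is the empirical distribution of $m$ independent samples from $q_{e_1}$, then with probability at least $1/5$ every $(\delta^2/m^4)$-stationary point yields an $O(\delta)$-Nash equilibrium of the game.*

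The other non-zero-sum formulation used by Gidel et al. (2019) is WGAN-GP. Its costs are $\mathcal L_G=-\mathbb E_{q_\theta}D$ and $\mathcal L_D=\mathbb E_{q_\theta}D-\mathbb E_pD+\lambda\,\mathbb E(\|\nabla D(\hat x)\|_2-1)^2$, where $\hat x$ is uniform on the segment between a real and a generated sample.

**Proposition 2 (Gradient penalty).** *For every fixed rational $\lambda>0$, finding an inverse polynomially accurate stationary point of WGAN-GP is PPAD-hard. This holds for a mixture of point masses playing against a convex combination of fixed quadratic discriminators.*

For $\lambda=0$, the same instances are bilinear zero-sum games.

## 4 Minty solutions (realizable setting)

We now show what is gained by giving up the zero-sum structure. Call $\hat\omega$ a *trap* if $F(\hat\omega)^\top(\omega-\hat\omega)>0$ for all $\omega\in\Omega\setminus\{\hat\omega\}$. At a trap, $\hat\varphi\neq0$ because $0$ is interior. Convexity then gives $\mathcal L_D(\hat\omega)<\mathcal L_D(\hat\theta,0)=0$. Hence $J(q_{\hat\theta})>0$, and the generator is wrong.

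**Theorem 3 (Characterization).** *Set $\Gamma(s,t)=h(s)-h(t)$ in the mixture model and $\Gamma(s,t)=(s-t)h'(s)$ in the linear model. For any objective and either model, the following are equivalent.*

- *(a) In every realizable instance, $(\theta^*,0)$ is a Minty solution.*
- *(b) No realizable instance has a trap.*
- *(c) $\Gamma(s,t)+sb'(s)+ta'(t)\ge0$ for all $s,t\in\mathbb R$.*

*If they fail, there is a realizable instance with one degree of freedom per player in which the projected gradient and extragradient methods, with small steps, end in a trap from a relatively open set of initial points.*

| Objective | $h(t)$ | Minty, mixture | Minty, linear | General VIP |
|---|---|---|---|---|
| Minimax | $-b(t)$ | yes | no | polynomial |
| Non-saturating | $a(t)$ | yes | yes | PPAD-complete |
| Logistic with logit loss | $-t/2$ | yes | yes | PPAD-complete |
| Maximum likelihood (Goodfellow, 2016) | $(1-e^t)/2$ | no | no | PPAD-complete |
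| Least squares (Mao et al., 2017), $a(t)=b(-t)=t^2/4-t/2$ | $a(t)$ | yes | yes | PPAD-complete |
| WGAN, $a(t)=b(-t)=-t/2$ | $-t/2$ | yes | yes | polynomial |

Table 1: Theorems 1 and 3 applied to common objectives (see §C).

**Corollary 1.** *A zero-sum objective satisfies the conditions of Theorem 3 in the linear model if and only if $b(t)=t/2$. With a logistic discriminator, every generator loss therefore has traps on realizable instances or leads, for some $B$, to a PPAD-complete VIP.*

Some linearity of the generator is unavoidable in these statements.

**Proposition 3.** *Let $q_\theta$ be the law of any generator $G_\theta(z)$ that is $C^1$ in $\theta$, with uniformly bounded values and Jacobians. Suppose $p=q_{\theta^*}$. If $(\theta^*,0)$ is a Minty solution for some objective, then $\theta\mapsto\mathbb E\,G_\theta(z)$ is affine on $\Theta$.*

## 5 Averaging and extrapolation without monotonicity

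**Assumption 1.** $-b\le h\le a$, and $\mathcal L_G(\cdot,\varphi)$ is convex for every $\varphi\in\Phi$.

The non-saturating, logit, least squares and WGAN objectives satisfy it in both models.

**Averaging.** For points $\omega'_k=(\theta'_k,\varphi'_k)\in\Omega$, define

$$\mathrm{Reg}_T=\max_{\omega\in\Omega}\frac1T\sum_{k=1}^TF(\omega_k')^\top(\omega_k'-\omega),\qquad \bar q_T=\frac1T\sum_{k=1}^Tq_{\theta'_k}.$$

In the mixture model, $\bar q_T$ is the generator with the averaged parameter $\bar\theta_T$. In the linear model, it has the same mean as that generator. We measure misspecification by $H_*^2=\inf_\theta H^2(p,q_\theta)$, where $H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$.

**Theorem 4 (Averaging).**

1. *Under Assump. 1, every sequence in a realizable instance satisfies $J(\bar q_T)\le\mathrm{Reg}_T$.*
2. *For the non-saturating objective in either model, if all logits lie in $[-B,B]$ with $B\ge1$, then*
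$$J(\bar q_T)\le2\,\mathrm{Reg}_T+50B^2H_*^2 .$$
3. *For every $B\ge2$, some such mixture instance has a trap with $J(q_{\hat\theta})\ge B^2H_*^2/2>0$.*

A sequence that stays at a trap has $\mathrm{Reg}_T=0$, so the order $B^2$ is exact. For comparison, the equilibria of the minimax GAN in the mixture model minimize $J$, and satisfy $J\le2H_*^2$ for every $B$.

The stochastic algorithms of Gidel et al. (2019) all have the form

$$\omega_k'=P_\Omega[\omega_k-\eta g_k],\qquad\omega_{k+1}=P_\Omega[\omega_k-\eta g_k'], \tag{2}$$

where $g'_k$ is a fresh unbiased estimate of $F(\omega_k')$. SGD takes $g_k=0$. Extrapolation takes a fresh estimate of $F(\omega_k)$. Extrapolation from the past does the same for $k=1$, and takes $g_k=g'_{k-1}$ afterwards. Let $R$ be the Euclidean diameter of $\Omega$ and $L$ a Lipschitz constant of $F$. Let $\sigma^2$ and $M^2$ bound the variance and the second moment of the estimates.

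**Corollary 2.** *Under Assump. 1, in a realizable instance,*

$$\mathbb E\,J(\bar q_T)\le\frac{R^2}{2\eta T}+\frac{R\sigma}{\sqrt T}+\eta V .$$

*Here $V=M^2/2$ for SGD, $V=3\sigma^2$ for extrapolation with $\eta\le\frac1{\sqrt3L}$, and $V=6\sigma^2$ for extrapolation from the past with $\eta\le\frac1{2\sqrt3L}$.*

These are the rates of the monotone case: $O(1/\sqrt T)$ with noise, and $O(1/T)$ for batch extrapolation. Combining Theorems 1 and 4 locates the accuracy at which the problem becomes hard.

**Corollary 3 (Threshold).** *There is an absolute constant $c_1>0$ with the following property. Fix $\gamma\in(0,1]$, and consider standard non-saturating mixture instances with $B=1$ and $H_*^2\le\gamma$. Averaged mirror-prox, run on $F$, finds a $51\gamma$-Nash point with $O(\gamma^{-1}\log N)$ evaluations. Finding a $c_1\gamma$-Nash point requires $N^{1-o(1)}$ evaluations.*

**Extrapolation.** The Minty solution $(\theta^*,0)$ does not depend on the features that the discriminator uses, so these features may change during training. At iteration $k$, let the logit be $\varphi^\top\psi_k(x)$, where $\psi_k$ is any bounded map. For example, it can be the hidden layers of a deep network, updated by any rule. Let $F_k$ and $J_k$ be the corresponding operator and merit function. In the mixture model, $\mathcal L_G$ is linear in $\theta$ for every $\psi_k$.

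**Theorem 5 (Extrapolation).** *Suppose the instance is realizable, Assump. 1 holds at every iteration, and each $F_k$ is $L$-Lipschitz. Run (2) with $g_k=F_k(\omega_k)$, $g_k'=F_k(\omega'_k)$ and $\eta=\frac1{2L}$. Then*

$$\sum_{k\ge1}J_k(q_{\theta'_k})^2\le12L^2R^4 .$$

Even adversarially chosen hidden layers can thus distinguish the current generator from the data by more than $\epsilon$ in at most $12L^2R^4/\epsilon^2$ iterations. With $\psi_k(x)=x$, the theorem applies to the Dirac GAN of Gidel et al. (2019, §G.1). On any such domain $\Omega$, switching to the non-saturating loss makes the extragradient generator converge to the data from every initial point.

## 6 Related Work

Goodfellow et al. (2014) introduced the non-saturating loss as having the same fixed point as the minimax loss, which is correct for unrestricted players. With an optimal unrestricted discriminator, the non-saturating generator descends a divergence (Arjovsky and Bottou, 2017; Shannon et al., 2020). Fedus et al. (2018) gave empirical evidence against viewing GAN training as divergence minimization. Theorem 2 shows that, for a restricted discriminator, this view can fail completely.

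Our lower bounds rest on the hardness of bimatrix games (Daskalakis et al., 2009; Chen et al., 2009; Göös and Rubinstein, 2018). General VIPs are known to be PPAD-complete (see Kapron and Samieefar, 2024), as is nonconvex-nonconcave min-max optimization with coupled constraints (Daskalakis et al., 2021). Those reductions are free to design the costs. Here the losses are fixed, only the distributions vary, and the same instances are easy for the minimax loss. Farnia and Ozdaglar (2020) exhibit GANs with no Nash equilibrium, whereas our hard non-saturating instances always have one.

The Minty condition is a common *assumption* in analyses aimed at GANs (Mertikopoulos et al., 2019; Liu et al., 2020). The argument that bounds extragradient residuals under it is classical (see Dang and Lan, 2015). It or related properties are known to fail in particular toy GANs (Gemp and Mahadevan, 2018; Zhao et al., 2025). Theorem 3 and Proposition 3 say when it holds. Nagarajan and Kolter (2017) and Mescheder et al. (2018) use realizability to obtain local stability for general networks. Our statements are global, for a narrower class of generators.

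Mixtures of generators and no-regret methods were used for zero-sum GANs by Arora et al. (2017) and Grnarova et al. (2018). Theorem 4 adapts the smoothness argument of Roughgarden (2015), whose link with the Minty property was studied by Anagnostides and Sandholm (2023). The regret bounds behind Corollary 2 are those of Juditsky et al. (2011) and Gidel et al. (2019).

## 7 Conclusion

For non-zero-sum GANs, solving the variational inequality and learning the data are different tasks. The first is intractable even with convex costs. The second is achieved by averaging and extrapolation, because the non-saturating loss makes the true equilibrium a Minty solution. Our lower bounds are worst-case, and our convergence results need a convex generator cost. By Proposition 3, extending them to general deep generators will require a condition other than (MVI).

## A Known results and preliminary lemmas

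In a bimatrix game with $A,C\in[0,1]^{N\times N}$, the row player minimizes $\theta^\top Ay$ and the column player minimizes $\theta^\top Cy$, over $\theta,y\in\Delta_N$. We use five known results.

- **(K1)** Computing a $1/N$-Nash equilibrium of such a game is PPAD-complete (Chen et al., 2009).
- **(K2)** There is a constant $\epsilon_1>0$ such that, if one party knows $A$ and another knows $C$, finding an $\epsilon_1$-Nash equilibrium takes $N^{2-o(1)}$ bits of randomized communication (Göös and Rubinstein, 2018).
- **(K3)** Finding an approximately fixed point of a polynomial-time computable self-map of a polytope, with a given Lipschitz constant, is in PPAD (Etessami and Yannakakis, 2010).
- **(K4)** For a smooth nonconvex-concave min-max problem on compact convex sets, an $\epsilon$-stationary point can be found with a number of gradients and projections polynomial in $1/\epsilon$, the smoothness constants and the diameters (Nouiehed et al., 2019).
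- **(K5)** On the product of a simplex and a unit $\ell_1$ ball, if $F$ is $O(1)$-Lipschitz from $\ell_1$ to $\ell_\infty$, then $T$ steps of mirror-prox give $\mathrm{Reg}_T=O(\log N/T)$ (Nemirovski, 2004). This estimate does not use monotonicity. Errors of size $\xi\le 1$ in the evaluations add $O(\xi)$ (Juditsky et al., 2011).

In Lemma 1 and §B, the constants in $O(\cdot)$ depend only on the objective and on $B$.

**Lemma 1.** *In a standard instance, $F$ is bounded in $\ell_\infty$ and Lipschitz from $\ell_1$ to $\ell_\infty$, with $O(1)$ constants. Hence $\mathrm{Gap}$ is $O(1)$-Lipschitz in $\ell_1$. For $\epsilon\le1$, every $\epsilon$-Nash point is $O(\sqrt\epsilon)$-stationary.*

*Proof.* The logits lie in $[-B,B]$ and are $B$-Lipschitz in $\ell_1$. The functions $a,b,h$ and their first two derivatives are bounded on this interval. Differentiating the costs gives the claims on $F$, and the claim on $\mathrm{Gap}$ follows because $\Omega$ has $\ell_1$ diameter at most $4$.

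Suppose a cost has slope $-g$ toward another strategy of its player. Moving a fraction $\sqrt\epsilon$ of the way lowers it by at least $g\sqrt\epsilon-O(\epsilon)$. At an $\epsilon$-Nash point, this forces $g\le O(\sqrt\epsilon)$. ∎

**Lemma 2** (as in Gidel et al., 2019). *For any vectors $g_k,g_k'$ and any $\omega\in\Omega$, the updates (2) satisfy*

$$2\eta\,g_k'^{\top}(\omega_k'-\omega)\le\|\omega_k-\omega\|^2-\|\omega_{k+1}-\omega\|^2+\eta^2\|g_k'-g_k\|^2-\|\omega_k-\omega_k'\|^2 .$$

*Proof.* The optimality conditions of the two projections give

$$2\eta\,g_k'^\top(\omega_{k+1}-\omega)\le\|\omega_k-\omega\|^2-\|\omega_{k+1}-\omega\|^2-\|\omega_{k+1}-\omega_k\|^2,$$

$$2\eta\,g_k^\top(\omega'_k-\omega_{k+1})\le\|\omega_{k+1}-\omega_k\|^2-\|\omega_{k+1}-\omega_k'\|^2-\|\omega_k-\omega_k'\|^2 .$$

Add them to $2\eta(g_k'-g_k)^\top(\omega_k'-\omega_{k+1})\le\eta^2\|g_k'-g_k\|^2+\|\omega_k'-\omega_{k+1}\|^2$. ∎

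## B Proofs of the complexity results

### B.1 Proof of Theorem 1

**Zero-sum case.** Here $F$ is the operator of $\min_\theta\max_\varphi(-\mathcal L_D)$. This problem is smooth and concave in $\varphi$, so (K4) applies. In the mixture model it is also linear in $\theta$. The average of the mirror-prox points is then $\mathrm{Reg}_T$-Nash, and (K5) and Lemma 1 give the bound on evaluations.

**Membership in PPAD.** Let $\omega^+=P_\Omega[\omega-F(\omega)]$. Optimality of the projection gives $\mathrm{Gap}(\omega)\le(R+\|F(\omega)\|)\,\|\omega-\omega^+\|$. Apply (K3) to the map $\omega\mapsto\omega^+$.

**Construction.** Suppose $h+b$ is not identically zero on $[-B,B]$. It vanishes at $0$, so there is a rational $c\in(-B,B)$ with $\kappa:=h'(c)+b'(c)\ne0$. Given a game $(A,C)$, set $t_1=t_3=c$, $t_2=t_4=0$ and

$$K_1=\frac A\kappa,\qquad K_2=-\frac{2b'(c)A}\kappa,\qquad K_3=\frac C\kappa,\qquad K_4=\frac{2h'(c)C}\kappa .$$

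Since $b'(0)=-h'(0)=\frac12$,

$$\sum_{z=1}^4h'(t_z)K_z=A,\qquad\sum_{z=1}^4b'(t_z)K_z=C. \tag{3}$$

Choose a rational $r\in(0,B]$ with $a'\le-\frac14$ on $[-r,r]$. Choose a rational $\rho\in(0,\frac14)$ with $4\rho B\max_{[-B,B]}|b'|\le r/8$. Both are constants.

Let $n=d=N$, and let $p$ be the point mass at $r\mathbf 1$. The latent variable takes each value in $\{1,2,3,4\}$ with probability $\rho$, and is $0$ otherwise. Define

$$G_i(0)=0,\qquad G_i(z)=t_z\mathbf 1+\delta K_z^\top e_i\quad(z=1,\dots,4).$$

For $\delta$ below a constant, all samples lie in $[-B,B]^N$. Let $(\theta,\varphi)$ be $\epsilon$-stationary.

**Step 1: the discriminator is close to the simplex.** Everywhere on $\Omega$ and for every $j$,

$$\partial_{\varphi_j}\mathcal L_D\le r\,a'(r\mathbf 1^\top\varphi)+r/8\le-r/8 .$$

Let $\varphi_+$ be the positive part of $\varphi$, and put $y=\varphi_++(1-\|\varphi_+\|_1)e_1\in\Delta_N$. Since $y\ge\varphi$ coordinatewise,

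$$\epsilon\ge\nabla_\varphi\mathcal L_D^\top(\varphi-y)\ge\tfrac r8\|y-\varphi\|_1 .$$

By Lemma 1, $(\theta,y)$ is $O(\epsilon)$-stationary.

**Step 2: on the simplex, the GAN is the bimatrix game.** We have $y^\top G_i(z)=t_z+\delta(K_zy)_i$. Let $s_{zi}$ denote this number in the mixture model, and let $s_{zi}=s_z:=t_z+\delta\theta^\top K_zy$ in the linear model. In both cases $s_{zi}=t_z+O(\delta)$. At $(\theta,y)$, the derivative $\partial_{\theta_i}\mathcal L_G$ equals

$$\rho\sum_zh(s_{zi})\quad\text{(mixture)},\qquad\rho\sum_zh'(s_z)\big(t_z+\delta(K_zy)_i\big)\quad\text{(linear)} .$$

In both models,

$$\partial_{\varphi_j}\mathcal L_D=r\,a'(r)+\rho\sum_{z,i}\theta_i\,b'(s_{zi})\big(t_z+\delta(K_z)_{ij}\big).$$

Taylor's formula and (3) give

$$\partial_{\theta_i}\mathcal L_G=\alpha+\rho\delta(Ay)_i+O(\rho\delta^2),\qquad\partial_{\varphi_j}\mathcal L_D=\beta+\rho\delta(C^\top\theta)_j+O(\rho\delta^2), \tag{4}$$

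where $\alpha$ does not depend on $i$ and $\beta$ does not depend on $j$. These two terms cancel along directions within the simplex. Hence $(\theta,y)$ is an $O(\delta+\epsilon/(\rho\delta))$-Nash equilibrium of $(A,C)$. With $\epsilon=\delta^2$, it is $O(\delta)$-Nash.

Rounding the scalar coefficients of the $K_z$ to rationals within $\delta$ preserves (4). Taking $\delta$ to be a small multiple of $1/N$ and using (K1) proves PPAD-hardness.

**Step 3: evaluations.** Take for $\delta$ a constant small enough that the equilibrium above is $\epsilon_1$-Nash, and let $\epsilon_0=\delta^2$. The costs are sums over the latent variable, so $F=F^0+F^A+F^C$. Here $F^0$ does not depend on the game, $F^A$ collects $z=1,2$ and depends only on $A$, and $F^C$ collects $z=3,4$ and depends only on $C$.

Two parties who know $A$ and $C$ respectively can both run the algorithm with shared randomness. At each query they exchange rounded values of $F^A$ and $F^C$, which costs $O(N\log N)$ bits. At the end, both know $(\theta,y)$. By (K2), there are at least $N^{1-o(1)}$ queries. ∎

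### B.2 Proof of Theorem 2

Here $b'$ is the sigmoid and $h'=a'=b'-1$. Let $d=N+1$, and write $\varphi=(\varphi_0,w)$ with $w\in\mathbb R^N$.

To sample from $p$, draw $j\in\{0,\dots,N\}$ uniformly, and output $e_j$ with probability $\pi_j$ and $-e_j$ otherwise. Take $\pi_0=\frac34$ and $\pi_j=\frac12$ for $j\ge1$. Then

$$\partial_{\varphi_j}\mathbb E_p\,a(D_\varphi)=\big(b'(\varphi_j)-\pi_j\big)/d. \tag{5}$$

This part of $\mathcal L_D$ is strictly convex and coercive. The other part is convex and bounded below, so the minimizer exists and is unique.

Let $S_i$ be row $i$ of $S$, and set $u_i=2(S_i-e_i)$ and $v_i=e_i-3S_i$. The component $q_{e_i}$ has mass $\rho$ at $(1,u_i)$, mass $\rho$ at $(0,v_i)$, and its remaining mass at the origin. Note that

$$\tfrac34u_i+\tfrac12v_i=-e_i,\qquad-\tfrac14u_i-\tfrac12v_i=S_i. \tag{6}$$

Suppose $\|\nabla_\varphi\mathcal L_D\|_\infty\le\rho^3$. Generated samples contribute at most $8\rho$ to each partial derivative, so (5) gives $|b'(\varphi_j)-\pi_j|\le9d\rho$. For small $c_0$, it follows that $\varphi_0=\log3+O(d\rho)$ and $\|w\|_\infty=O(d\rho)$.

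The logits of $(1,u_i)$ and $(0,v_i)$ are therefore $\log3+O(d^2\rho)$ and $O(d^2\rho)$. At these logits, $b'$ equals $\frac34+O(d^2\rho)$ and $\frac12+O(d^2\rho)$. By (5) and (6), for $j\ge1$,

$$\partial_{\varphi_j}\mathcal L_D=\frac{w_j}{4d}-\rho\theta_j+O(d^2\rho^2),\qquad\text{so}\qquad w_j=4d\rho\,\theta_j+O(d^3\rho^2).$$

Since $a'(\log3)=-\frac14$ and $a'(0)=-\frac12$, the second identity in (6) gives

$$\partial_{\theta_i}\mathcal L_G=\rho\big[a(\varphi_0+u_i^\top w)+a(v_i^\top w)\big]=\rho\,a(\varphi_0)+\rho\,S_i^\top w+O(d^4\rho^3).$$

Substituting $w$ proves (1).

If the generator's gap is also at most $\rho^3$, then (1) implies

$$\sum_i\theta_i\big[(S\theta)_i-\min_l(S\theta)_l\big]\le\xi,\qquad\xi=O(N^3\rho). \tag{7}$$

We conclude by the usual symmetrization. Given $(A,C)$, let $S$ have zero diagonal blocks and off-diagonal blocks $\frac12A-\mathbf 1\mathbf 1^\top$ and $(\frac12C-\mathbf 1\mathbf 1^\top)^\top$. Their entries lie in $[-1,-\frac12]$.

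Let $\mu\le\frac12$ be the mass of the lighter block of $\theta$. Then $\theta^\top S\theta\ge-2\mu(1-\mu)$ and $\min_l(S\theta)_l\le-(1-\mu)/2$, so (7) gives $\mu\ge\frac14-\xi$. All the terms of (7) are nonnegative, so the sum over each block is at most $\xi$. Normalizing the two blocks therefore gives an $O(\xi)$-Nash equilibrium of $(A,C)$. Take $\rho$ to be a small multiple of $N^{-4}$ and apply (K1). ∎

### B.3 Proof of Proposition 1

Modify the construction of §B.1 as follows. Take $r=c_2/m$ and $\rho=r^2$, for a small rational constant $c_2$. Split the latent value $0$ into two equally likely values, on which all the $G_i$ output $r\mathbf 1$ and $-r\mathbf 1$ respectively.

With probability at least $1-4\rho m\ge\frac45$, all $m$ samples come from these two latent values. Given this, $r\mathbf 1$ has a strict majority with probability at least $\frac14$. On this event the empirical mean of the signs is at least $1/m$. Hence, everywhere on $\Omega$,

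$$\partial_{\varphi_j}\mathcal L_D\le-\frac r{2m}+O(r^2+\rho)\le-\frac{c_2}{4m^2}.$$

Step 1 now shows that $(\theta,y)$ is $O(m^2\epsilon)$-stationary. The points $\pm r\mathbf 1$ change only $\alpha$ and $\beta$ in (4). So $(\theta,y)$ is $O(\delta+m^2\epsilon/(\rho\delta))$-Nash, which is $O(\delta)$ for $\epsilon=\delta^2/m^4$. ∎

### B.4 Proof of Proposition 2

Write points of $\mathbb R^{N+1}$ as $(x_0,x)$. Let $p$ be the point mass at the origin and $q_{e_i}$ the point mass at $(0,e_i)$. For $\varphi\in\Delta_N$ and $\delta\le1/N$, put

$$D_\varphi(x_0,x)=2x_0+\frac\delta\lambda\,x_0\,x^\top(A+C)\varphi-\delta\,x^\top A\varphi .$$

This is a convex combination of $N$ quadratics, and $\mathcal L_G=\delta\,\theta^\top A\varphi$. At the interpolate $(0,se_i)$, the input gradient is

$$w=\big(2+\tfrac{\delta s}\lambda((A+C)\varphi)_i,\;-\delta A\varphi\big),\qquad\|w\|=2+O(\delta).$$

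Therefore

$$\lambda\,\partial_{\varphi_j}(\|w\|-1)^2=2\lambda(1-\|w\|^{-1})\,w^\top\partial_{\varphi_j}w=2\delta s\,(A+C)_{ij}+O(N\delta^2).$$

Average over $s\in[0,1]$ and $i\sim\theta$, and add the derivative of $\mathbb E_{q_\theta}D_\varphi=-\delta\,\theta^\top A\varphi$. This gives $\partial_{\varphi_j}\mathcal L_D=\delta(C^\top\theta)_j+O(N\delta^2)$. A $\delta^2$-stationary point is thus an $O(N\delta)$-Nash equilibrium of $(A,C)$. Take $\delta$ to be a small multiple of $N^{-2}$ and apply (K1). ∎

## C Proofs of the results on Minty solutions

### C.1 Proof of Theorem 3

**(c) implies (a).** In the linear model, let $s=D_\varphi(G_\theta(z))$ and $t=D_\varphi(G_{\theta^*}(z))$, with the same $z$. In the mixture model, let $s$ and $t$ be the logits of independent samples from $q_\theta$ and $p$. In both cases,

$$\nabla_\theta\mathcal L_G^\top(\theta-\theta^*)=\mathbb E\,\Gamma(s,t),\qquad\nabla_\varphi\mathcal L_D^\top\varphi=\mathbb E\,[sb'(s)+ta'(t)]. \tag{8}$$

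Their sum is $F(\omega)^\top(\omega-(\theta^*,0))$, which is nonnegative by (c).

**(a) implies (b).** A trap $\hat\omega$ differs from $(\theta^*,0)$, since $\hat\varphi\ne0$. It therefore satisfies $F(\hat\omega)^\top(\hat\omega-(\theta^*,0))<0$, contradicting (MVI).

**(b) implies (c).** Suppose (c) fails at $(s,t)$. Choose $\ell$ with

$$\Gamma(s,t)<\ell<-sb'(s)-ta'(t).$$

Take $d=1$, $\Phi=[-1,1]$, $\Theta=\Delta_2$ and $\theta^*=e_1$. Let $(G_1,G_2)=(t,s)$ with probability $\rho$, and $(G_1,G_2)=(0,2\rho\ell)$ otherwise. At $\hat\omega=(e_2,1)$, the two quantities in (8) are

$$\rho\,[\Gamma(s,t)-\ell]+O(\rho^2)\qquad\text{and}\qquad\rho\,[sb'(s)+ta'(t)+\ell]+O(\rho^2).$$

Both are negative for small $\rho$, so the corner $\hat\omega$ of the rectangle $\Omega$ is a trap.

By continuity, on a neighborhood of $\hat\omega$ both components of $-F$ along the rectangle point toward this corner and are bounded away from zero. Small projected gradient or extragradient steps started near $\hat\omega$ reach it in finitely many iterations and stay there. ∎

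### C.2 Table 1 and proof of Corollary 1

By convexity, $a(t)\ge-t/2\ge-b(t)$, $ta'(t)\ge a(t)$ and $sb'(s)\ge b(s)$. So (c) holds in the mixture model whenever $-b\le h\le a$, which includes $h=a$, $h=-t/2$ and $h=-b$. If $h$ is also convex, then $(s-t)h'(s)\ge h(s)-h(t)$, and (c) holds in the linear model too. For maximum likelihood, (c) fails in both models at $t=0$ and large $s$.

For $h=-b$ in the linear model, (c) reads $t\,(b'(s)+a'(t))\ge0$. Letting $t\to0$ from both sides forces $b'\equiv\frac12$. Conversely, $t(\frac12+a'(t))\ge0$ by convexity of $a$. The last claim of the corollary follows from Theorem 1. ∎

### C.3 Proof of Proposition 3

Let $\mu(\theta)=\mathbb E\,G_\theta(z)$. For fixed $\theta$ and $\varphi\to0$,

$$F(\omega)^\top(\omega-(\theta^*,0))=\tfrac12\varphi^\top\big[\mu(\theta)-\mu(\theta^*)-\nabla\mu(\theta)(\theta-\theta^*)\big]+O(\|\varphi\|^2).$$

Since $0$ is interior to $\Phi$, (MVI) forces the bracket to vanish for every $\theta$. Thus $g(r)=\mu(\theta^*+r(\theta-\theta^*))-\mu(\theta^*)$ satisfies $g(r)=rg'(r)$ on $[0,1]$. Hence $g(r)/r$ is constant and equal to $g'(0)$. This gives $\mu(\theta)=\mu(\theta^*)+\nabla\mu(\theta^*)(\theta-\theta^*)$. ∎

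## D Proofs of the convergence results

**Lemma 3.** *Under Assump. 1, fix any $\theta^*\in\Theta$ and put $e(\varphi)=(\mathbb E_{q_{\theta^*}}-\mathbb E_p)\,h(D_\varphi)$. For all $\omega=(\theta,\varphi)\in\Omega$ and $\tilde\varphi\in\Phi$,*

$$-\mathcal L_D(\theta,\tilde\varphi)\le F(\omega)^\top\big(\omega-(\theta^*,\tilde\varphi)\big)+e(\varphi), \tag{9}$$

$$\mathbb E_p\,v(D_\varphi)\le F(\omega)^\top\big(\omega-(\theta^*,0)\big)+e(\varphi),\qquad v(t):=ta'(t)-h(t)\ge0. \tag{10}$$

*Proof.* Convexity of $\mathcal L_G$ gives

$$(\mathbb E_{q_\theta}-\mathbb E_p)\,h(D_\varphi)\le\nabla_\theta\mathcal L_G(\omega)^\top(\theta-\theta^*)+e(\varphi). \tag{11}$$

Since $-b\le h\le a$, the left side is at least $-\mathcal L_D(\omega)$. Adding the convexity inequality $\mathcal L_D(\omega)-\mathcal L_D(\theta,\tilde\varphi)\le\nabla_\varphi\mathcal L_D(\omega)^\top(\varphi-\tilde\varphi)$ proves (9).

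For (10), add $\nabla_\varphi\mathcal L_D(\omega)^\top\varphi$ to both sides of (11). The left side becomes $\mathbb E_p\,v(D_\varphi)+\mathbb E_{q_\theta}[h(D_\varphi)+D_\varphi b'(D_\varphi)]$. The second term is nonnegative because $h(s)+sb'(s)\ge h(s)+b(s)\ge0$. ∎

### D.1 Proof of Theorem 4

Let $\bar e=\frac1T\sum_ke(\varphi'_k)$. Average (9) over the points $\omega'_k$ and maximize over $\tilde\varphi$. This gives

$$J(\bar q_T)\le\mathrm{Reg}_T+\bar e. \tag{12}$$

**Part 1.** If $q_{\theta^*}=p$, then $\bar e=0$.

**Part 2.** Here $h=a$, $|a(t)|\le|t|$ and $v(t)=\int_0^ts\,a''(s)\,ds$. Since $a''\ge\frac16$ on $[-1,1]$, we have $v(t)\ge\min(t^2,1)/12$. So $a^2\le12B^2v$ on $[-B,B]$.

Take any $\theta^*$, and write $q^*=q_{\theta^*}$ and $H=H(p,q^*)$. With densities relative to a common measure,

$$q^*-p=(\sqrt{q^*}-\sqrt p)^2+2\sqrt p\,(\sqrt{q^*}-\sqrt p).$$

The Cauchy–Schwarz and Young inequalities give

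$$e(\varphi)\le BH^2+2H\sqrt{12B^2\,\mathbb E_pv(D_\varphi)}\le25B^2H^2+\tfrac12\,\mathbb E_pv(D_\varphi).$$

Averaging and using (10), we get $\bar e\le25B^2H^2+\frac12(\mathrm{Reg}_T+\bar e)$. Hence $\bar e\le\mathrm{Reg}_T+50B^2H^2$. Insert this in (12) and take the infimum over $\theta^*$.

**Part 3.** Let $d=1$ and $\Phi=[-1,1]$. We fix $B$ and let $\rho\to0$. The distributions $p$ and $q_{e_1}$ are supported on $\{-B,0\}$, with masses $\rho$ and $\rho(1+2/B)$ at $-B$. The component $q_{e_2}$ is the point mass at $-2\rho B$. Then

$$H_*^2\le\rho\big(\sqrt{1+2/B}-1\big)^2+O(\rho^2)\le\rho/B^2+O(\rho^2).$$

At $\varphi=1$, the generator's cost is $\rho B+O(\rho^2)$ at $e_2$. At $e_1$ it is at least

$$\rho(1+2/B)(B-\log2)\ge\rho\,(B+2-2\log2).$$

Moreover, $\partial_\varphi\mathcal L_D(e_2,1)=\rho B\,(b'(B)-1)+O(\rho^2)<0$. So $(e_2,1)$ is a trap for small $\rho$. Finally,

$$J(q_{e_2})=-\mathcal L_D(e_2,1)=\rho\,\big[\log2-\log(1+e^{-B})\big]+O(\rho^2),$$

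and the bracket exceeds $0.56$ for $B\ge2$. ∎

The comparison with the minimax GAN after Theorem 4 uses $J(q)\le2\,\mathrm{JS}(p,q)\le\int\frac{(p-q)^2}{p+q}\le2H^2(p,q)$. The middle inequality follows from $\log x\le x-1$.

### D.2 Proof of Corollary 2

Let $X_k=\mathbb E\|g_k'-g_k\|^2$ and $Y_k=\mathbb E\|\omega_k-\omega_k'\|^2$. The errors $\zeta_k=F(\omega_k')-g_k'$ are martingale differences, so

$$\mathbb E\max_\omega\sum_k\zeta_k^\top(\omega_k'-\omega)=\mathbb E\max_\omega\sum_k\zeta_k^\top(\omega_1-\omega)\le R\sigma\sqrt T .$$

Summing Lemma 2 then gives

$$\mathbb E\,\mathrm{Reg}_T\le\frac{R^2}{2\eta T}+\frac{R\sigma}{\sqrt T}+\frac1{2\eta T}\sum_k(\eta^2X_k-Y_k).$$

For SGD, $X_k\le M^2$. For extrapolation, $X_k\le6\sigma^2+3L^2Y_k$.

For extrapolation from the past, nonexpansiveness of the projection gives $\|\omega_k-\omega'_{k-1}\|\le\eta\|g'_{k-1}-g_{k-1}\|$. Hence $X_k\le6\sigma^2+6L^2Y_k+6\eta^2L^2X_{k-1}$, with $X_0=0$. Since $6\eta^2L^2\le\frac12$, we obtain $\sum_kX_k\le12\sigma^2T+12L^2\sum_kY_k$.

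In each case the last term in the bound on $\mathbb E\,\mathrm{Reg}_T$ is at most $\eta V$. Part 1 of Theorem 4 concludes. ∎

### D.3 Proof of Corollary 3

At $(\bar\theta_T,0)$ the generator cannot lower its cost, and the discriminator can gain exactly $J(\bar q_T)$. By (K5) and part 2 of Theorem 4, this gain is at most $51\gamma$ for some $T=O(\gamma^{-1}\log N)$ and $N$ large.

For the lower bound, take the instances of Step 3 in §B.1 and a rational $\gamma'\in[\gamma/4,\gamma/2]$. Give $p$ and every component weight $\gamma'$, and put the remaining mass at the origin. Then $H_*^2\le\gamma$, and both costs are multiplied by $\gamma'$. A $c_1\gamma$-Nash point of the new instance is $4c_1$-Nash for the original one. By Lemma 1, it is $\epsilon_0$-stationary when $c_1$ is small enough. ∎

### D.4 Proof of Theorem 5

Let $\omega^*=(\theta^*,0)$. Realizability gives $e=0$ in Lemma 3 for every feature map, so (10) gives $F_k(\omega_k')^\top(\omega'_k-\omega^*)\ge0$. By Lemma 2 with $\eta L=\frac12$,

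$$\tfrac34\|\omega_k-\omega_k'\|^2\le\|\omega_k-\omega^*\|^2-\|\omega_{k+1}-\omega^*\|^2 .$$

Hence $\sum_k\|\omega_k-\omega_k'\|^2\le\frac43R^2$.

Optimality of the first projection in (2) gives $F_k(\omega_k)^\top(\omega_k'-\omega)\le R\,\|\omega_k-\omega_k'\|/\eta$ for all $\omega\in\Omega$. Together with (9) and the Lipschitz bound, this yields

$$J_k(q_{\theta_k'})\le\max_{\omega\in\Omega}F_k(\omega'_k)^\top(\omega_k'-\omega)\le3LR\,\|\omega_k-\omega_k'\| .$$

Squaring and summing over $k$ proves the theorem. ∎
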